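# Scheduling an M/G/1 queue from shifted samples: saturation of the shifted empirical Gittins and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Obrecht schedule an M/G/1 queue with the Gittins index of $n$ job sizes rounded up to a grid of step $1/\Delta$. They assume a Lipschitz density that is bounded below on $[0,1]$. We show that, at any fixed load and for *every* such density for which FCFS is not optimal, the mean response time of this policy exceeds the optimum by at least a constant times $\Delta^{-1}+n^{-2/3}$. This holds with probability tending to one, for all grids simultaneously, however smooth the density is. We then consider $\beta$-Hölder densities, $\beta>1$, whose Gittins index decreases and then increases in a nondegenerate way. On this class, the minimax loss of explore-then-commit rules that see the same rounded samples is of exact order $\Delta^{-2\beta}+n^{-2\beta/(2\beta+1)}$. It is attained by interpolating the empirical distribution before computing the index.

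## 1 Introduction

We study the mean response time of a preemptive M/G/1 queue whose scheduler has limited information:

- it observes the ages of the jobs, but not their sizes;
- it knows the size distribution only through $n$ independent samples;
- it must commit to a policy once it has seen these samples.

If the distribution were known, the Gittins policy would be optimal [9]. Three ways of replacing the distribution by an estimate have been considered.

- The *empirical Gittins* policy uses the samples as they are. Ramakrishna, Harlev and Scully [7] give high-probability upper bounds on its mean response time for general distributions.
- The *shifted empirical Gittins* policy of Gast, Gaujal and Obrecht [3] first rounds the samples up to a grid. Their error bound is at best of order $n^{-1/8}$. Overestimating sizes is also the idea behind the robust policy of [6].
- The *Gaussian kernel* policy smooths the samples. It does markedly worse than the other two in the experiments of [3].

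This suggests that one should tune the grid and avoid smoothing. We prove that no tuning takes the shifted index below $n^{-2/3}$, on any density of [3] for which FCFS is not optimal. On a class of smooth densities that includes a truncated Pareto law, suitable smoothing is polynomially better, and we determine the best possible rate.

## 2 Problem description

Jobs arrive as a Poisson process of rate $\lambda>0$. Their sizes are i.i.d. with distribution function $F$, tail $\bar F=1-F$ and mean $m$, and $\rho=\lambda m<1$. We keep the hypothesis of [3] throughout.

**Assumption 1.** The sizes have a Lipschitz density $f$ on $[0,1]$, with $f\ge\ell>0$.

Put $I(t)=\int_0^t\bar F$. The hazard rate, the inverse of the mean remaining size, and the Gittins index are
$$h=\frac f{\bar F},\qquad \psi=\frac{\bar F}{m-I},\qquad \nu(x)=\sup_{y>x}\frac{F(y)-F(x)}{I(y)-I(x)}.$$
They are continuous on $[0,1)$, and $\nu(x)\ge\psi(x)\ge1/(1-x)$. Writing $F(y)-F(x)=\psi(x)(m-I(x))-\psi(y)(m-I(y))$ shows that
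$$\text{if }\psi\ge\psi(x)\text{ on }[x,1),\text{ then }\nu(x)=\psi(x)\text{ and }\nu\ge\nu(x)\text{ on }[x,1).\tag{1}$$
In particular $\theta_*:=\min\nu=\min\psi$. FCFS is optimal exactly when $\psi\ge\psi(0)$ everywhere [1]. Otherwise $\theta_*<\nu(0)$.

For another distribution function $G$ we write $I^G,\psi^G,\nu^G$, and so on. We set $\nu^G=\infty$ where $G=1$.

**Definition 1 (policy, loss).** A *policy* is a work-conserving, non-clairvoyant rule whose decisions depend only on the past of the current busy period. It may share the processor. A *learning rule* maps the samples and an independent random seed to a policy. The *loss* of a policy is
$$\operatorname{Loss}(\pi)=\mathbb E(T_\pi)-\mathbb E(T_{\rm Gittins}),$$
where $T$ is the stationary response time and the Gittins policy may preempt at any age.

The loss of a learned policy is a random variable, since it depends on the samples. By the busy period bound in [3], it is always at most
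$$K=\frac m{1-\rho}+\frac{\lambda}{2(1-\rho)^2},$$
which also bounds $\mathbb E(T_\pi)$.

An *index policy* serves the job whose age has the largest index $\eta$, with ties going to the earliest arrival. For a continuous Gittins index, tied jobs whose index is decreasing share the processor, as usual. All our other indices are nondecreasing on each of finitely many intervals $[x_k,x_{k+1})$, so they need no sharing.

**Definition 2 (shifted empirical policies [3]).** Let $\lfloor\cdot\rfloor_\Delta$ and $\lceil\cdot\rceil_\Delta$ denote rounding to multiples of $1/\Delta$, and let $F_n$ be the empirical distribution function. The shifted samples $\lceil X_i\rceil_\Delta$ have distribution function $F_{n,\Delta}(t)=F_n(\lfloor t\rfloor_\Delta)$.

- The policy $\pi_{n,\Delta}$ uses the Gittins index of $F_{n,\Delta}$.
- The policy $\pi^\varepsilon_{n,\Delta}$ preempts only at grid points below $1-\varepsilon$. Equivalently, its index is set to $\infty$ at all other ages.

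We allow $\Delta=\infty$, meaning no rounding, so that $\pi_{n,\infty}$ is the empirical Gittins policy.

### 2.1 Contribution and positioning

We first bound the loss of the queue, from both sides, by losses in a problem with two jobs (Section 3). This gives the lower bound $\Delta^{-1}+n^{-2/3}$ on each individual density for which FCFS is not optimal (Theorem 1). For the choice $\Delta\approx\sqrt n$ made in the experiments of [3], the loss is thus at least of order $n^{-1/2}$.

Sections 5 and 6 concern the *regular* $\beta$-Hölder densities of Definition 3, with $\beta>1$. For these we obtain the following orders.

| Rule | Loss | Where |
|---|---|---|
| Shifted index, $\pi_{n,\Delta}$ | at least $\Delta^{-1}+n^{-2/3}$ | Theorem 1 |
| Shifted index, $\pi_{n,\Delta}$ | at most $\Delta^{-1}+(\log n/n)^{2/3}$ | Proposition 1 |
| Interpolated index | at most $\Delta^{-2\beta}+n^{-2\beta/(2\beta+1)}$ | Theorem 2 |
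| Any rule using the shifted samples, worst case | at least $\Delta^{-2\beta}+n^{-2\beta/(2\beta+1)}$ | Theorem 3 |
| Gaussian kernel, bandwidth $n^{-1/5}$ | at least $n^{-3/10}$ | Proposition 2 |

The constants depend on the load, and we claim no upper bound outside the regular class.

To our knowledge these bounds are new, but several of the tools are not. Lemma 2 is a pair-by-pair form of the work-integral identity and work decomposition of Scully, Grosof and Harchol-Balter [8, 9]. The exponent $2/3$ comes from the cube-root asymptotics of Kim and Pollard [5]. Smoothing is known to beat cube-root rates for maximum score estimation [4] and for threshold treatment rules [2]. Density estimation by local interpolation of $F_n$ goes back to Wahba [11], and Theorem 3 uses Assouad's method [10].

## 3 Reduction to two jobs

### 3.1 Two-job paths

For a level $\theta\ge0$, define
$$\Gamma_\theta=F-\theta I,\qquad V(\theta)=\max\Gamma_\theta,\qquad D_\theta=V(\theta)-\Gamma_\theta .$$
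We have $\nu(x)\le\theta$ if and only if $\Gamma_\theta\le\Gamma_\theta(x)$ on $[x,1]$. Hence the smallest maximizer $y(\theta,x)$ of $\Gamma_\theta$ on $[x,1]$ is the first age from $x$ on where $\nu\le\theta$, or $1$ if there is none. Put
$$y(\theta)=y(\theta,0),\qquad \sigma_\theta(x)=I(y(\theta,x))-I(x).$$
The function $\theta\mapsto\max_{[x,1]}\Gamma_\theta-\Gamma_\theta(x)$ is convex, vanishes for large $\theta$, and has derivative $-\sigma_\theta(x)$ almost everywhere. Therefore
$$\int_0^\infty\sigma_\theta(x)\,d\theta=\bar F(x),\qquad \int_\theta^\infty\sigma_u(0)\,du=V(\theta).\tag{2}$$

Suppose that a new job arrives when an old one has age $a$. A *path* $\gamma$ is a continuous nondecreasing curve from $(a,0)$ to $(1,1)$. It gives the ages $(s,t)$ of the old and the new job for as long as neither has completed. We write $t(s)$ for the age of the new job while the old one is served at age $s$. This is defined for all but countably many $s$.

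Under an index policy, whichever of the two jobs is served has the larger index, and the smaller index never increases. Whatever other jobs are present, the path is therefore
$$t(s)=\min\Big\{t:\eta(t)\le\min_{[a,s]}\eta\Big\}\qquad(1\text{ if the set is empty}).\tag{3}$$
With $M_a(s)=\min_{[a,s]}\nu$, the Gittins path $\gamma^*$ is $t^*(s)=y(M_a(s))$. Define
$$\mathcal C(\gamma)=\int_\gamma\bar F(s)\bar F(t)\,(ds+dt),\qquad \mathcal C_\theta(\gamma)=\int_\gamma\sigma_\theta(t)\,dI(s)+\sigma_\theta(s)\,dI(t),$$
and $R(\gamma)=\mathcal C(\gamma)-\mathcal C(\gamma^*)$. By (2), $\mathcal C=\int_0^\infty\mathcal C_\theta\,d\theta$.

**Lemma 1.** *Let $\gamma$ be a path from $(a,0)$.*

*(i) The quantity $R_\theta(\gamma)=\mathcal C_\theta(\gamma)-\sigma_\theta(a)\sigma_\theta(0)$ is nonnegative, and it vanishes for $\gamma^*$. Hence $R(\gamma)=\int_0^\infty R_\theta(\gamma)\,d\theta\ge0$.*

*(ii) $R(\gamma)\ge\int_a^1D_{M_a(s)}(t(s))\,dI(s)$.*

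*Proof.* (i) Until $s$ reaches $y(\theta,a)$ or $t$ reaches $y(\theta)$, the integrand of $\mathcal C_\theta$ is
$$-d\Big[\big(I(y(\theta,a))-I(s)\big)\big(I(y(\theta))-I(t)\big)\Big].$$
This part of the path contributes $\sigma_\theta(a)\sigma_\theta(0)$, and the rest contributes a nonnegative amount. On the rest of $\gamma^*$, the job that is not being served has age $1$ or index at most $\theta$, so the integrand vanishes.

(ii) Since $\{s:M_x(s)>\theta\}=[x,y(\theta,x))$, equation (2) gives $\int_x^1M_x\,dI=\bar F(x)$. Thus $\bar F(s)\ge\int_s^1M_a\,dI$ for $s\ge a$. By Fubini's theorem,
$$\mathcal C(\gamma)\ge\int_a^1\big[\bar F(t(s))+M_a(s)I(t(s))\big]dI(s)=\int_a^1\big[1-\Gamma_{M_a(s)}(t(s))\big]dI(s).$$
On the other hand, (i) and (2) give
$$\mathcal C(\gamma^*)=\int_a^1\!\int_0^{M_a(s)}\sigma_\theta(0)\,d\theta\,dI(s)=\int_a^1\big[1-V(M_a(s))\big]dI(s).$$
Subtracting proves (ii). ∎

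Property (1), the description of $y(\theta,x)$ and part (i) also hold, with the same proofs, for a distribution $G$ on finitely many points of $(0,1]$. Its largest atom plays the role of $1$. In particular, the path of the index $\nu^G$ minimizes $\mathcal C^G$.

### 3.2 From two jobs to the queue

Given a policy, let $\gamma_a$ be the path it follows when the second job of a busy period finds the first at age $a$ and no other job arrives.

**Lemma 2.** *Every policy satisfies*
$$\operatorname{Loss}(\pi)\ge(1-\rho)\lambda e^{-3\lambda}\int_0^1R(\gamma_a)\,da .$$
*For an index policy, let $\mu(A)$ be the stationary mean number of jobs with age in $A$. Then*
$$\operatorname{Loss}(\pi)\le\frac1{1-\rho}\int\frac{R(\gamma_a)}{\bar F(a)}\,d\mu(a).$$

*Proof.* Let $S_\theta=\sigma_\theta/\bar F$, and let $W_\theta$ be the sum of $S_\theta(a_i)$ over the ages $a_i$ of the jobs present. By (2), $\int W_\theta\,d\theta$ is the number of jobs present.

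Number the jobs from the start of a busy period. During that period, time advances as $\sum_i da_i$. So the integral of $W_\theta$ over it is
$$\sum_i\int_0^{X_i}S_\theta+\sum_{i<j}B_{ij},\qquad B_{ij}=\int S_\theta(a_j)\,da_i+S_\theta(a_i)\,da_j,$$
where the last integral covers the time when both jobs are present.

Fix $i<j$ and condition on all arrival times and all other sizes. Run the system with $X_i=X_j=1$. Say that the pair *meets* if, in this run, job $i$ belongs to the busy period and is present when $j$ arrives. The run then defines an age $a$ and a path $\gamma$.

The real run agrees with this one until $i$ or $j$ completes. A pair that does not meet thus contributes nothing. For a pair that meets:

- $B_{ij}$ has conditional mean $\mathcal C_\theta(\gamma)$;
- job $j$ finds job $i$ present with probability $\bar F(a)$;
- the contribution of $i$ to the value of $W_\theta$ found by $j$ has mean $\sigma_\theta(a)$.

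Let $\langle\cdot\rangle$ denote the expected sum over pairs that meet, divided by the mean number $1/(1-\rho)$ of jobs in a busy period. Put $A_\theta=\mathbb E\int_0^XS_\theta$. Renewal-reward, Wald's identity and PASTA give
$$\mathbb E(W_\theta)/\lambda=A_\theta+\langle\mathcal C_\theta(\gamma)\rangle,\qquad\langle\sigma_\theta(a)\rangle=\mathbb E(W_\theta).$$
Solving for $\mathbb E(W_\theta)$ and applying Little's law,
$$\mathbb E(T_\pi)=\int_0^\infty\frac{A_\theta+\langle R_\theta(\gamma)\rangle}{1-\lambda\sigma_\theta(0)}\,d\theta .$$
The denominator lies in $[1-\rho,1]$, and $R_\theta=0$ under the Gittins policy. Hence
$$\langle R\rangle\le\operatorname{Loss}(\pi)\le\langle R\rangle/(1-\rho).$$

For the lower bound, keep only the pair $(1,2)$, on the event that job 3 arrives more than two time units after job 2. For an index policy we always have $\gamma=\gamma_a$, and PASTA gives $\langle R\rangle=\int R(\gamma_a)/\bar F(a)\,d\mu(a)$. ∎

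Now assume that FCFS is not optimal. For $\theta>\theta_*$, let $z(\theta)$ be the last age at which $\psi\le\theta$, and put $\bar z=z(\nu(0))<1$. Fix $J=[j_0,j_1]$ with $\bar z<j_0<j_1<1$. Let $t_\theta(s)$ be the function $t(s)$ of the path $\gamma_{z(\theta)}$.

**Lemma 3.** *There is $c>0$ such that every policy satisfies*
$$\operatorname{Loss}(\pi)\ge c\int_{\theta_*}^{\nu(0)}\!\int_JD_\theta(t_\theta(s))\,ds\,d\theta .$$

*Proof.* By (1), $M_{z(\theta)}\equiv\theta$. Lemma 1(ii) gives $R(\gamma_{z(\theta)})\ge\bar F(j_1)\int_JD_\theta(t_\theta(s))\,ds$. Moreover $\psi(z(\theta))=\theta$, and $\psi$ is Lipschitz on $[0,\bar z]$, say with constant $C$. So the image of $d\theta$ under $z$ is at most $C\,da$. Lemma 2 concludes, with $c=(1-\rho)\lambda e^{-3\lambda}\bar F(j_1)/C$. ∎

An old job of age $z(\theta)$ thus tests whether the policy stops a new job at the right age $y(\theta)$. There is a whole interval of levels to test, which is why the next section needs no nondegeneracy assumption.

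## 4 Saturation of the shifted empirical index

**Theorem 1.** *Let $f$ satisfy Assumption 1, let $0<\rho<1$, and suppose that FCFS is not optimal. There are $c,\varepsilon_0>0$, depending on $f$ and $\lambda$, such that with probability tending to one as $n\to\infty$,*
$$\operatorname{Loss}(\pi_{n,\Delta})\ge c\,(\Delta^{-1}+n^{-2/3})\quad\text{for all }\Delta\in\{1,2,\dots,\infty\}.$$
*On the same event, the bound holds for $\pi^\varepsilon_{n,\Delta}$ for all finite $\Delta$ and all $\varepsilon\le\varepsilon_0$.*

In particular, the bound holds even if $\Delta$ is chosen with knowledge of both $f$ and the samples.

*Proof.* Take $\varepsilon_0=1-j_0$. For $\theta\in(\theta_*,\nu(0))$, the maximizer $y(\theta)$ lies in $(0,\bar z]$, so $h(y(\theta))=\theta$. Thus $y$ is injective on this interval.

The function $y$ is bounded and monotone, so it has a finite derivative almost everywhere. Hence there are $C\ge1$ and a compact set $\Theta\subset(\theta_*,\nu(0))$ of positive measure such that
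$$|y(\theta')-y(\theta)|\le C|\theta'-\theta|\qquad(\theta\in\Theta,\ \theta'>0).$$
For $\theta\in\Theta$, equation (2) then gives
$$\Gamma_\theta(t)-uI(t)\le V(\theta+u)\le V(\theta)-uI(y(\theta))+Cu^2/2 .$$
Take $u=(I(y(\theta))-I(t))/C$, which is allowed because $|u|\le1<\theta$. This yields $D_\theta(t)\ge(I(t)-I(y(\theta)))^2/2C$. Since $I$ is concave and strictly increasing and $y(\theta)\le\bar z$, this is at least $c(t-y(\theta))^2$. By Lemma 3,
$$\operatorname{Loss}(\pi)\ge c\int_\Theta\int_J(t_\theta(s)-y(\theta))^2\,ds\,d\theta.\tag{4}$$

Choose $\theta_1<\nu(0)$ and an interval $A\subset[0,\bar z]$ of positive length on which $\nu\le\theta_1$. Put $\Delta_0=4/|A|$. Write $G=F_{n,\Delta}$, and let $\eta\ge\nu^G$ be the index of either policy.

*Case 1: $\Delta\le\Delta_0$.* By (3), $t_\theta(s)$ is a grid point. Since $y$ is injective, $y(\theta)$ is off the grid for almost every $\theta$. So (4) gives a positive bound that does not depend on the samples. There are finitely many such grids.

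*Case 2: $\Delta_0<\Delta\le n^{2/3}$.* These grids have at most $n^{4/3}$ cells in total, and each cell receives at least $\ell n^{1/3}$ samples on average. By Chernoff's bound, with probability tending to one, the empirical mass of every cell is within a factor $2$ of its true mass. Then $G\le2F$ and $I^G\ge I/2$, so $\eta(0)\le4\nu(0)$.

Put $c_1=\ell/(8\nu(0))$. Let $a$ lie in a cell contained in $A$, at distance $d\in[c_1/2\Delta,\,c_1/\Delta]$ from its right end. Such ages form a set of measure at least $c_1|A|/4$.

We have $\eta(a)\ge\ell/(2\Delta d)\ge\eta(0)$, so the old job keeps the processor until age $a+d$. Also $\sigma_\theta(a)=0$ for $\theta\ge\theta_1$. Lemma 1(i) and (2) give
$$R(\gamma_a)\ge V(\theta_1)\,\big(I(a+d)-I(a)\big)\ge c/\Delta,$$
because $V(\theta_1)>0$. By Lemma 2 the loss is at least $c/\Delta$. This suffices, since $1/\Delta\ge n^{-2/3}$.

*Case 3: $\Delta>n^{2/3}$.* Put $\delta=n^{-1/3}$, so that $1/\Delta<\delta^2$. With probability tending to one, $\|G-F\|_\infty\le\delta$ for all these grids. We work on this event and fix $\theta\in\Theta$.

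We first bound the index of the old job. Let $z=z(\theta)$ and $\theta'=\theta+C_0\delta$. For $x\ge j_0$,
$$\Gamma_{\theta'}(x)-\Gamma_{\theta'}(z)\le-C_0\delta\,\big(I(j_0)-I(\bar z)\big),$$
while $\|\Gamma^G_{\theta'}-\Gamma_{\theta'}\|_\infty\le(1+\theta')\delta$. Take $C_0$ to be a large constant. Then, for large $n$, the smallest maximizer of $\Gamma^G_{\theta'}$ on $[\lceil z\rceil_\Delta,1]$ lies below $j_0$. It is $\lceil z\rceil_\Delta$ or an atom of $G$, so it is a preemptible age, and its index is at most $\theta'$. By (3), for $s\in J$,
$$t_\theta(s)=1\quad\text{or}\quad\eta(t_\theta(s))\le\theta'.\tag{5}$$

We now show that the new job is often carried past the right age. Write $y=y(\theta)$ and
$$Z_\theta(v)=\delta^{-2}\big[(F_n-F)(y+v\delta)-(F_n-F)(y)\big],$$
$$E_\theta=\Big\{Z_\theta(2)-\sup_{|v|\le1}Z_\theta(v)>C_1\Big\}.$$
Let $|t-y|\le\delta$, and put $t'=\lceil y+2\delta\rceil_\Delta$ and $U=I(y+2\delta)-I(t)$. We have $h(y)=\theta$, and $h$ is Lipschitz on $[0,j_0]$. So on $E_\theta$,
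$$G(t')-G(t)\ge F_n(y+2\delta)-F_n(t)\ge\theta U+(C_1-C)\delta^2,$$
$$\theta'\big(I^G(t')-I^G(t)\big)\le\theta U+C\delta^2,$$
where $C$ does not depend on $C_1$. Taking $C_1>2C$ gives $\eta(t)>\theta'$. By (5), $E_\theta$ therefore forces $|t_\theta(s)-y|>\delta$. Now (4) yields
$$\operatorname{Loss}\ge c\,\delta^2\,Y_n,\qquad Y_n=\int_\Theta\mathbf 1_{E_\theta}\,d\theta,$$
and $Y_n$ does not depend on $\Delta$ or $\varepsilon$.

By the functional central limit theorem for the local empirical process [5], $Z_\theta$ converges in law, uniformly on $[-1,2]$, to $\sqrt{f(y(\theta))}$ times a two-sided Brownian motion. For two distinct points the convergence is joint. The limits are independent, since the cross-covariances are $O(\delta)$.

Hence $\mathbb P(E_\theta)\to p(\theta)>0$, and $\mathbb P(E_\theta\cap E_{\tilde\theta})\to p(\theta)p(\tilde\theta)$ for $\theta\ne\tilde\theta$. By dominated convergence, $Y_n\to\int_\Theta p>0$ in $L^2$. The loss is thus at least $cn^{-2/3}$ with probability tending to one, which suffices because $1/\Delta<n^{-2/3}$. ∎

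## 5 The interpolated empirical Gittins index policy

### 5.1 Regular densities

Fix $\lambda$ and $\beta>1$, and let $p=\lceil\beta\rceil$. The $\beta$-Hölder norm of $f$ is the maximum of $\|f\|_\infty,\dots,\|f^{(p-1)}\|_\infty$ and the $(\beta-p+1)$-Hölder constant of $f^{(p-1)}$.

**Definition 3 (regular densities).** The class $\mathcal F(\beta,B,\ell,\kappa)$ consists of the densities $f\ge\ell$ on $[0,1]$, with $\beta$-Hölder norm at most $B$ and load $\rho\le1-\kappa$, for which some $a_*\in[\kappa,1-\kappa]$ satisfies:

- $h'\le-\kappa$ on $[0,a_*]$;
- $\psi(a_*)=h(a_*)$, and $\psi(t)-h(t)\ge\kappa(t-a_*)$ on $[a_*,1)$.

Since $\psi'=\psi(\psi-h)$, these conditions say that the hazard rate decreases up to $a_*$ and that the mean remaining size decreases afterwards.

For example, take the truncated Pareto density proportional to $(1+x)^{-3}$ on $[0,5]$, of the kind simulated in [3]. It has $h'<0$ for $x<\sqrt{12}-1$ and $h/\psi=72/(7+x)^2$. Hence $a_*=6\sqrt2-7<\sqrt{12}-1$. After rescaling to $[0,1]$, it is regular for every $\beta$, with suitable constants, at any stable load.

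In this section, constants depend only on $\lambda,\beta,B,\ell,\kappa$. For $\theta\ge h(a_*)$ we have $\Gamma_\theta'=(h-\theta)\bar F$ on $[0,a_*]$, and for $t\ge a_*$,
$$\Gamma_\theta(a_*)-\Gamma_\theta(t)=(\theta-h(a_*))(I(t)-I(a_*))+(m-I(t))(\psi(t)-\psi(a_*)).$$
The last product is at least $c(1-t)^2(t-a_*)^2$. It follows that $\nu=h$ on $[0,a_*]$, that $\nu=\psi$ on $[a_*,1)$, and that $\theta_*=h(a_*)$. For $\theta\ge\theta_*$, the age $y(\theta)$ is the solution of $h(y)=\theta$ in $[0,a_*]$, or $0$ if there is none. Moreover
$$D_\theta(t)\ge c\,\min\{1,\ \theta-\theta_*+(1-t)^2\}\,(t-y(\theta))^2.\tag{6}$$

Put $y_a=y(\nu(\max\{a,a_*\}))$. The Gittins path is $t^*(s)=\min\{s,a_*\}$ if $a\le a_*$, and $t^*\equiv y_a$ otherwise.

The next lemma shows that an error in the density costs only its square.

**Lemma 4.** *There are constants $s_0\in(a_*,1)$, $\zeta>0$ and $C$ with the following property. Let $f$ be regular, let $G$ be a distribution on finitely many points of $(0,1]$, and let $w\in(0,1]$. Suppose that a measurable function $g$ satisfies*
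$$\sup_t\Big|G(t)-\int_0^tg\Big|\le\xi\le\zeta,\qquad \sup_t|g(t)-f(t)|\le\zeta w .$$
*Put $e(t)=\sup_{|u-t|\le w}|g(u)-f(u)|$. Then the paths of the index $\nu^G$ satisfy*
$$\frac{R(\gamma_a)}{\bar F(a)}\le\begin{cases}\xi,&a\ge s_0,\\ C\big(\xi+\int_0^1e^2+e(y_a)^2\big),&a<s_0.\end{cases}$$

*Proof.* Choose $s_0\ge1-\kappa/2$ so that $\theta_0=1/(1-s_0)$ satisfies $\theta_0\ell/4\ge B+2$.

*Suppose $a\ge s_0$.* From age $a$ on, both $\nu$ and $\nu^G$ are at least $\theta_0$, and $\theta_0\ge f(0)=\nu(0)$. So $t^*\equiv0$.

For small $\zeta$, concavity gives $I^G(t)\ge tI^G(1)\ge t\ell/4$. Also $G(t)\le(B+1)t+\xi$. Hence $\Gamma^G_{\theta_0}(t)\le\xi-t$, and its smallest maximizer is at most $\xi$. By (3), $t(s)\le\xi$, so $R(\gamma_a)\le\xi\bar F(a)$.

*Suppose $a<s_0$.* Choose a constant $s_1\in(s_0,1)$ such that $\theta_2=1/(1-s_1)$ satisfies $\theta_2(I(s_1)-I(s_0))\ge2$. For small $\zeta$ we have $G(s_1)<1$, and the maximizers of $\Gamma_{\theta_2}$ and $\Gamma^G_{\theta_2}$ on $[a,1]$ lie below $s_1$.

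Thus both indices take a value at most $\theta_2$ in $[a,s_1)$, and both are at least $\theta_2$ afterwards. By (3), $t$ and $t^*$ are constant on $[s_1,1)$. Equation (3) also gives $t(s)\le s$, so $t\le s_1$ throughout. Put $d(s)=|t(s)-t^*(s)|$. Lemma 1(ii) and (6) give
$$R(\gamma_a)\ge c\int_a^1d^2\,dI\ge c'\int_a^1d(s)^2\,ds,\tag{7}$$
where the last step uses that $d$ is constant on $[s_1,1)$.

Since $\gamma_a$ minimizes $\mathcal C^G$,
$$R(\gamma_a)\le(\mathcal C-\mathcal C^G)(\gamma_a)-(\mathcal C-\mathcal C^G)(\gamma^*).$$
Let $\bar P(t)=1-\int_0^tg$ and $Q(s,t)=\bar F(s)\bar F(t)-\bar P(s)\bar P(t)$. Up to an error $C\xi$, the right side is the difference between the integrals of $Q\,(ds+dt)$ along the two paths. By Green's formula, this is at most the integral of $|\partial_sQ|+|\partial_tQ|$ over the region between them.

At a point $(s,u)$ of that region, $|g-f|(u)\le e(t^*(s))+\zeta d(s)$. Indeed, the first term suffices when $d(s)\le w$, and the second suffices otherwise. Consequently
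$$R(\gamma_a)\le C\xi+C\int_a^1\big[e(s)+\|e\|_1+e(t^*(s))+\zeta d(s)\big]\,d(s)\,ds .$$
For small $\zeta$, Young's inequality and (7) absorb the terms in $d^2$ into the left side. This leaves
$$R(\gamma_a)\le C\Big(\xi+\int_0^1e^2+\int_a^1e(t^*(s))^2\,ds\Big).$$
The form of $t^*$ and the bound $\bar F(a)\ge\ell(1-s_0)$ finish the proof. ∎

As a first consequence, neither exponent in Theorem 1 can be improved.

**Proposition 1.** *For regular $f$, all $n\ge2$ and all $\Delta$,*
$$\mathbb E\operatorname{Loss}(\pi_{n,\Delta})\le C\big(\Delta^{-1}+(\log n/n)^{2/3}\big).$$

*Proof.* Let $\delta=(\log n/n)^{1/3}$. Apply Bernstein's inequality to the intervals whose ends are multiples of $1/n$, and use monotonicity for the others. With probability at least $1-1/n$, every increment of $F_n-F$ over an interval of length at most $\delta$ is then $O(\delta^2)$.

On this event, the histogram $g$ with $\lceil1/\delta\rceil$ equal bins satisfies $|g-f|\le C\delta$ and $|F_n(t)-\int_0^tg|\le C\delta^2$. Apply Lemma 4 with $G=F_{n,\Delta}$, $w=1$ and $\xi=C(\delta^2+1/\Delta)$. Then apply Lemma 2, where $\mu$ has total mass at most $\lambda K$. Off this event, or when $n$ or $\Delta$ is too small for Lemma 4, use $\operatorname{Loss}\le K$. ∎

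### 5.2 Performance of the interpolated index policy

Rounding up does not change $F_n$ at grid points. The following rule uses only these values and the number $\beta$.

**Definition 4 (interpolated empirical index).** Let
$$w=\max\{\Delta^{-1},n^{-1/(2\beta+1)}\},\qquad q=\lfloor1/(pw)\rfloor,\qquad x_i=\lfloor i/(pq)\rfloor_\Delta\quad(0\le i\le pq).$$
On each block $[x_{pj},x_{p(j+1)}]$, let $P$ be the polynomial of degree at most $p$ that agrees with $F_n$ at the $p+1$ nodes of the block. If $q=0$ or $P$ is not increasing, use FCFS. Otherwise use the Gittins index of $G(t)=P(\lfloor t\rfloor_n)$, with preemption allowed at all ages. Call this policy $\pi^{\rm int}_{n,\Delta}$.

The rule still shifts to the right, but it does so after smoothing, and on the fine grid of step $1/n$.

**Theorem 2.** *For $\beta>1$, all $f\in\mathcal F(\beta,B,\ell,\kappa)$, all $n\ge1$ and all $\Delta\in\{1,2,\dots,\infty\}$,*
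$$\mathbb E\operatorname{Loss}(\pi^{\rm int}_{n,\Delta})\le C\big(\Delta^{-2\beta}+n^{-2\beta/(2\beta+1)}\big).$$

*Proof.* We must prove a bound $Cw^{2\beta}$. Since the loss is at most $K$, we may assume that $w$ is small. Note that $1/(nw)\le w^{2\beta}$.

*Step 1: the estimation error.* Let $g=P'$. The gaps between nodes are of order $w$, and interpolation reproduces the Taylor polynomial of $F$ of degree $p$. So on block $j$,
$$|g-f|\le e_j:=Cw^\beta+\frac Cw\max_i\big|(F_n-F)(x_{i+1})-(F_n-F)(x_i)\big|,$$
where the maximum runs over the $p$ gaps of the block. Binomial moment bounds give $\mathbb Ee_j^k\le C_kw^{\beta k}$ for every $k$.

Let $\mathcal E$ be the event that $\max_je_j\le\zeta w$. Its complement has probability at most $C_kw^{(\beta-1)k-1}$. As $\beta>1$, this is at most $Cw^{2\beta}$ for large $k$, so the complement contributes $O(w^{2\beta})$ to the expected loss. On $\mathcal E$ we have $g>0$, and Lemma 4 applies with $\xi=C/n$.

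*Step 2: the ages of the jobs present.* We claim that on $\mathcal E$,
$$\mu\big((x,x+w]\big)\le\frac{2\lambda w}{1-\rho}\qquad\text{for }a_*+2w\le x\le s_0.\tag{8}$$

Choose a constant $s_2\in(s_0,1)$ with $1/(1-s_2)>\psi(s_0)+1$. On $[0,s_2]$, the functions $\psi^P$ and $h^P$ are within $C\zeta w$ of $\psi$ and $h$, and $\psi^G=\psi^P+O(1/n)$. After decreasing $\zeta$ if necessary,
$$(\psi^P)'=\psi^P(\psi^P-h^P)\ge\kappa w/2\quad\text{a.e. on }[a_*+w,s_2].$$

Let $\hat x$ minimize $\psi^G$ on $[x-w,1)$. Since $\psi^G(t)\ge1/(1-t)$, we have $\hat x<s_2$. The derivative bound then gives $\hat x\le x-w+C/(nw)\le x$. By (1), $\nu^G\ge\nu^G(\hat x)$ on $[\hat x,1)$.

So once a job is served at age $\hat x$, only later arrivals can delay it. The time it spends with age in $(\hat x,x+w]$ is at most a busy period started by $2w$ units of work, whose mean is $2w/(1-\rho)$. Little's law gives (8).

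*Step 3: conclusion.* Cover $[0,s_0)$ by $A_0=[0,a_*+2w]$ and at most $1/w$ intervals $A_1,A_2,\dots$ of the form in (8). On each of these sets $y_a$ varies by $O(w)$. Therefore $H_k=\sup_{a\in A_k}e(y_a)^2$ is bounded by the maximum of $e_j^2$ over a deterministic set of $O(1)$ blocks, and $\mathbb EH_k\le Cw^{2\beta}$. In the same way, $\mathbb E\int e^2\le Cw^{2\beta}$.

On $\mathcal E$, Lemmas 2 and 4, inequality (8) and $\mu([0,1))\le\lambda K$ give
$$\operatorname{Loss}(\pi^{\rm int}_{n,\Delta})\le C\Big(\frac1n+\int_0^1e^2+H_0+w\sum_{k\ge1}H_k\Big).$$
Taking expectations proves the theorem. ∎

FCFS is not optimal for a regular density. By Theorems 1 and 2, on each regular density, interpolation with $\Delta\ge n^{1/(2\beta+1)}$ therefore beats the best shifted empirical policy by a power of $n$.

### 5.3 Optimality of the rate

**Theorem 3.** *Let $\beta>1$, and suppose that $\mathcal F(\beta,B/2,2\ell,2\kappa)$ is not empty. There is $c>0$ such that, for all $n\ge1$ and $\Delta\in\{1,2,\dots,\infty\}$, every learning rule $\hat\pi$ (Definition 1) based on $\lceil X_1\rceil_\Delta,\dots,\lceil X_n\rceil_\Delta$ satisfies*
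$$\sup_{f\in\mathcal F(\beta,B,\ell,\kappa)}\mathbb E\operatorname{Loss}(\hat\pi)\ge c\big(\Delta^{-2\beta}+n^{-2\beta/(2\beta+1)}\big).$$

*Proof.* Take $f_0$ in the smaller class, with associated $a_*$, $h_0$ and $y_0(\cdot)$. Let $\chi$ be a smooth function supported in $(0,1)$, with integral zero and equal to $1$ on $[1/4,3/4]$. Fix a large integer $N$ and a small constant $\tau>0$, and put
$$w=\frac1N\max\{\Delta^{-1},n^{-1/(2\beta+1)}\},\qquad f_\omega(t)=f_0(t)+\tau w^\beta\sum_j\omega_j\,\chi(t/w-j).$$
Here $\omega_j=\pm1$, and $j$ ranges over the cells $(jw,(j+1)w)$ contained in $[a_*/4,3a_*/4]$.

The perturbation has Hölder norm $O(\tau)$. It changes the load, and $h'$ on $[0,a_*]$, by $O(\tau)$. It leaves $F$ unchanged near $0$ and on $[a_*,1]$. So every $f_\omega$ lies in $\mathcal F(\beta,B,\ell,\kappa)$. Lemma 3 holds for all of them with the same range of levels, the same $z(\theta)$ and $J$, and a common constant. In particular, $t_\theta(s)$ is a function of the data and the seed alone.

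Let $\omega$ and $\omega'$ differ only in coordinate $j$. The two laws of the data are within total variation $1/2$:

- If $w=1/(N\Delta)$, each bump lies inside a grid cell, and the two laws are equal.
- Otherwise their Kullback–Leibler divergence is at most $Cn\tau^2w^{2\beta+1}\le C\tau^2$, and Pinsker's inequality applies.

Let $\theta$ be a level for which $y_0(\theta)/w-j\in[3/8,5/8]$. Since $|h_\omega-h_0|\le C\tau w^\beta$ and $h_0'\le-2\kappa$, the age $y_\omega(\theta)$ lies in the middle half of cell $j$. There,
$$|h_\omega-h_{\omega'}|\ge2\tau w^\beta-C\tau w^{\beta+1}\ge\tau w^\beta .$$
As $h_{\omega'}$ is Lipschitz on $[0,a_*]$, we get $|y_\omega(\theta)-y_{\omega'}(\theta)|\ge cw^\beta$. Also $\theta-\theta_*\ge c$, so (6) gives
$$D^\omega_\theta(t)+D^{\omega'}_\theta(t)\ge cw^{2\beta}\quad\text{for every }t\in[0,1].$$

With the total variation bound, this shows that the average of $\mathbb E_\omega D^\omega_\theta(t_\theta(s))$ over $\omega$ is at least $cw^{2\beta}$. As $j$ varies, the levels considered form a set of measure at least $c$, because $|h_0'|\ge2\kappa$. Averaging Lemma 3 over $\omega$ completes the proof. ∎

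## 6 Comparison with the Gaussian kernel

Theorem 2 may seem to conflict with the poor performance of the Gaussian kernel observed in [3]. That estimator has a well-known boundary bias: it moves mass below age $0$. We show that this defect alone can make it slower than the shifted index.

**Proposition 2.** *Let $f$ be regular, and let $b=n^{-\alpha}$ with $0<\alpha<1/2$. With probability tending to one, the Gittins policy of the Gaussian kernel estimate with bandwidth $b$, without boundary correction, has loss at least $cb^{3/2}$.*

*Proof.* Let $\hat f$ be the estimate, $G$ its distribution function, and $\Phi$ the standard normal distribution function. Uniformly on $[0,\sqrt b]$ we have $\mathbb E\hat f(t)=f(0)\Phi(t/b)+O(\sqrt b)$. By Bernstein's inequality on a polynomially fine net, with probability tending to one, we also have on this interval
$$|\hat f-\mathbb E\hat f|\le C\sqrt{\log n/(nb)}=o(\sqrt b),\qquad G=O(\sqrt b).$$
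Hence, for $0<t\le\sqrt b$,
$$H(t):=\frac{G(t)-G(0)}{I^G(t)}=f(0)\big(1-\Lambda(t/b)\big)+O(\sqrt b),\qquad\Lambda(u)=\frac1u\int_0^u(1-\Phi).$$
The function $\Lambda$ is decreasing, and $\Lambda(u)\sim1/(u\sqrt{2\pi})$ as $u\to\infty$. So for a small constant $v>0$ and large $n$, we have $H(t)<H(\sqrt b)$ for all $t\in(0,v\sqrt b]$.

No such $t$ maximizes $\Gamma^G_\theta$ over $[0,\infty)$, for any $\theta$. Indeed, at a maximizer $t$ we would have $H(t)\ge\theta$, while the corresponding ratio over $[t,\sqrt b]$ would be at most $\theta$. This would give $H(\sqrt b)\le H(t)$. By (3), $t_\theta(s)$ therefore never lies in $(0,v\sqrt b]$.

The levels with $y(\theta)\in[v\sqrt b/3,\,2v\sqrt b/3]$ form a set of measure at least $c\sqrt b$. For each of them, (6) gives $D_\theta(t_\theta(s))\ge cb$. Lemma 3 concludes. ∎

Consider the truncated Pareto law of Section 5.1. The Gaussian kernel with the usual bandwidth $n^{-1/5}$ loses at least order $n^{-3/10}$. The shifted index with $\Delta\approx\sqrt n$ loses order $n^{-1/2}$, and no grid takes it below $n^{-2/3}$. From the same $\sqrt n$ bin counts, interpolation loses $O(n^{-2\beta/(2\beta+1)})$ for any chosen $\beta>1$, so its exponent can be made arbitrarily close to $1$.
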